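# Matrix-valued Network Autoregression with Latent Groups when Only the Margins Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group matrix network autoregression (GMNAR) model describes an $N_1\times N_2$ matrix time series through two networks and two latent partitions. We ask what can be learned when only the $N=N_1+N_2$ row and column totals are recorded. We assume stable dynamics, Gaussian noise, independent standard Gaussian covariates with effects bounded away from zero, and boundedly many groups of comparable size. The networks are known, with bounded degrees and power-bounded weight matrices. The series length $T$ lies between a large multiple of $\log^2N$ and a power of $N$. We show that both partitions can be recovered exactly once the squared gap between groups is a large multiple of $(\log N)/T$, and that this order is minimax optimal. The network and covariate effects are then estimable at the rate $(N_1N_2T)^{-1/2}$, which is optimal even for complete matrices. The self-momentum effects have minimax rate $(NT)^{-1/2}$, but attain the complete-data rate outside a parameter set of arbitrarily small measure. One Wald statistic is valid in all these cases. The general recovery procedure is not computationally efficient.

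**KEY WORDS:** Aggregated data; Exact recovery; Latent group; Matrix-valued time series; Network data.

## 1 Introduction

Network autoregression (Zhu et al., 2017) explains the response of a node by its own past and that of its neighbours. Ren et al. (2022) extended it to responses indexed by two networks. In their leading example, $Y_{ijt}$ measures the reviews written by Yelp user $i$ in district $j$ during quarter $t$. Their GMNAR model is

$$
Y_{ijt}=\underbrace{\lambda_{g_i}\sum_{k}\frac{a_{1ik}}{n_{1i}}Y_{kj(t-1)}}_{\text{row network}}+\underbrace{\gamma_{h_j}\sum_k\frac{a_{2kj}}{n_{2j}}Y_{ik(t-1)}}_{\text{column network}}+\underbrace{\alpha_{g_ih_j}Y_{ij(t-1)}}_{\text{self-momentum}}+\underbrace{x_{it}^\top\zeta_{g_i}+z_{jt}^\top\delta_{h_j}}_{\text{covariates}}+\varepsilon_{ijt}.\tag{1.1}
$$

Here $(a_{1ik})$ and $(a_{2kj})$ are adjacency matrices with zero diagonals, $n_{1i}=\sum_ka_{1ik}$ and $n_{2j}=\sum_ka_{2kj}$. The labels $g_i\in[G]$ and $h_j\in[H]$ are latent.

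Ren et al. motivate the groups by clustering regressions of the user totals $\sum_jY_{ijt}$, and then turn to the complete table for estimation. This raises a question: is the table needed? A platform may release totals by user and by district while withholding who went where. We study (1.1) when only these two sets of totals are observed, together with the covariates and the networks.

The first difficulty is that self-momentum belongs to a pair of groups, whereas each total averages over one of them. Take two equal row groups and two equal column groups, labelled $\pm1$, with no network effects, common covariate effects, and

$$\alpha_{gh}=\epsilon gh.\tag{1.2}$$

Every user's total then has the same joint law with that user's covariates, so no user-by-user regression reveals the groups. The information lies in the response of a *row* total to the lagged *column* covariates, and conversely.

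The second difficulty is that this response is weak. The response of a row total to the row covariates is about $\sqrt N$ times larger. Through the networks, this larger term depends on the unknown labels of nodes up to distance of order $\log N$. There can be polynomially many such nodes, far more than $T$. Treating the term as noise loses a factor of $N$ in sample size.

Under the conditions of Section 4.1, we make four contributions. First, we show that the margins identify all coefficients and both partitions. Second, for $\log^2N\lesssim T\le N^{O(1)}$, we show that the minimax squared gap for exact recovery is $c_{\rm gap}\asymp(\log N)/T$. The proof rests on a general lemma about recovering labels under label-dependent interference. Third, we determine the minimax rate for each type of coefficient. Only self-momentum is slower than the complete-data rate, and only on a small parameter set. Lastly, we give Wald inference that does not require knowing which rate applies.

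Section 2 sets up the model and reviews related work. Section 3 defines the estimator, Section 4 states the theory, and Section 5 concludes. All proofs are in the appendices.

## 2 Matrix Network Autoregression Observed through Its Margins

### 2.1 General Model and Notations

Let $W_1=(a_{1ik}/n_{1i})$, $W_2=(a_{2kj}/n_{2j})$, $L=\mathrm{diag}(\lambda_{g_i})$, $\Gamma=\mathrm{diag}(\gamma_{h_j})$ and $A=(\alpha_{g_ih_j})$. Put $u_t=(x_{it}^\top\zeta_{g_i})_i$ and $v_t=(z_{jt}^\top\delta_{h_j})_j$. As in Ren et al. (2022), we take $Y_0=0$. Model (1.1) becomes

$$Y_t=\mathcal BY_{t-1}+u_t\mathbf 1^\top+\mathbf 1v_t^\top+E_t,\qquad \mathcal BY=LW_1Y+YW_2\Gamma+A\circ Y.$$

We observe $m_t=\mathcal MY_t\in\mathbb R^N$ for $t\le T$, where $\mathcal MY=(Y\mathbf 1/\sqrt{N_2},\,Y^\top\mathbf 1/\sqrt{N_1})$. A *node* is a row or a column. The *opposite-side* covariates of a row are the $z_{jt}$, and those of a column are the $x_{it}$.

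Let $\theta_g^r=(\lambda_g,\zeta_g)$, $\theta_h^c=(\gamma_h,\delta_h)$ and $\theta=(\theta^r,\theta^c,\alpha)$. Write $\Theta$ for $\theta$ together with the group numbers and memberships. The truth is $\Theta^0$, with group numbers $G_0,H_0$. Stack all covariates at time $t$ in $w_t$, and define the matrices $\Psi_k=\Psi_k(\Theta)$ by

$$\Psi_kw_t=\mathcal M\mathcal B^k(u_t\mathbf 1^\top+\mathbf 1v_t^\top).$$

Stacking over time gives

$$m=f(\Theta^0)+\xi,\qquad f_t(\Theta)=\sum_{k=0}^{t-1}\Psi_kw_{t-k},\qquad \xi=S(\Theta^0)E,$$

where $(SE)_t=\sum_{k<t}\mathcal M\mathcal B^kE_{t-k}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry.

### 2.2 Comparisons with Existing Literature

The closest work is Ren et al. (2022). With complete matrices and fixed group numbers, their Corollary 1 gives exact recovery when $T\gg\log^2N/c_{\rm gap}^2$. We need only $T\gtrsim\log^2N+(\log N)/c_{\rm gap}$, and we observe $N_1+N_2$ series in place of $N_1N_2$. Their assumptions on distributions, networks and group numbers are more general than ours. Ren et al. (2026) extend the model to tensors, and Zhu et al. (2023) allow missing entries. Both use cell-level responses.

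A second line of work recovers a table from sums. A single table is in general only bounded by its margins (Duncan and Davis, 1953). Vardi (1996) showed that covariances among repeatedly observed sums can identify the underlying rates. Our identification argument is in this spirit, with lagged covariates in place of Poisson variation. Tseng (2026) studies link probabilities from aggregated counts in one static network. For autoregressions, it is classical that an aggregate reflects the moments of the individual coefficients (Robinson, 1978; Granger, 1980), and Theorem 5 uses this fact. We know of no earlier result recovering the groups or coefficients of (1.1) from margins.

A third line supplies ideas for the proofs. Two slices of a line determine its direction, so one slice carries at least half of that information. This observation is familiar from the Kakeya problem; see Green and Ruzsa (2019) for its entropy form. Our repeated halving is analogous to the recursion of Bourgain (1991) for $k$-planes. To carry it out in the presence of noise, we use the information bound of Russo and Zou (2016) and cumulative sums in the style of Page (1954). Lemma 2 is a block small-ball argument as in Simchowitz et al. (2018). Andrews and Mikusheva (2016) explain why small curvature gives valid inference under weak identification, which is the mechanism behind Theorem 4.

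## 3 Model Estimation

Fix an integer $K\ge2$ and $\rho\in(0,1)$. For $G,H\le K$, let $\Xi$ be the set of $\theta$ with

$$\max_g|\lambda_g|+\max_h|\gamma_h|+\max_{g,h}|\alpha_{gh}|\le(1+\rho)/2,\qquad \|\zeta_g\|,\|\delta_h\|\le K+1.$$

We use the least squares objective $Q(\Theta)=\|m-f(\Theta)\|^2$. To evaluate it, one runs (1.1) without noise and compares the resulting margins with the data.

The memberships are searched over a list $\mathcal L$. We call $\mathcal L$ *valid* if:

1. it depends only on the first $\lfloor T/2\rfloor$ periods and on independent randomization;
2. it has at most $\exp(T/\sqrt{\log N})$ elements, each with $G,H\le K$;
3. it contains the true memberships, up to relabelling, with probability tending to one.

Theorem 1 shows that a valid list exists. A simple one is available if the groups differ in their network or covariate effects. For row $i$, choose $i'$ with $a_{1ii'}=1$ and set

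$$\tilde\zeta_i=\operatorname{ave}_t\frac{x_{it}m_{it}}{\sqrt{N_2}},\qquad \tilde\lambda_i=\frac{n_{1i}\tilde\zeta_{i'}^\top}{\|\tilde\zeta_{i'}\|^2}\operatorname{ave}_t\frac{x_{i'(t-1)}m_{it}}{\sqrt{N_2}},\tag{3.1}$$

averaging over $2\le t\le T/2$. Treat the columns in the same way. The *moment list* consists of the single-linkage clusterings of these estimates into $G$ row and $H$ column clusters, for all $G,H\le K$.

### 3.1 Selection of Group Numbers

Define $\mathrm{QIC}(\Theta)=Q(\Theta)+(G+H)N\sqrt{\log N}$.

> **Algorithm 1** (Estimation from margins)
>
> *Step 1.* Form a valid list $\mathcal L$.
>
> *Step 2.* Let $\hat\Theta$ minimize QIC over memberships in $\mathcal L$ and $\theta\in\Xi$.
>
> *Step 3.* Evaluate $\hat F=\partial f/\partial\theta$ and $\hat S=S$ at $\hat\Theta$, and set
> $$\hat V=\frac{Q(\hat\Theta)}{\|\hat S\|_F^2}\,(\hat F^\top\hat F)^{-1}\hat F^\top\hat S\hat S^\top\hat F(\hat F^\top\hat F)^{-1}.$$

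## 4 Theoretical Properties

### 4.1 Identification

The covariate dimensions $p_1,p_2\ge1$ are fixed. Constants $c,C>0$ depend only on $K,\rho,p_1,p_2$. Limits are taken as $N\to\infty$ and are uniform over all configurations satisfying the stated assumptions.

**Assumption 1** (Parameter Space). We have $G_0,H_0\le K$ and $\max|\lambda^0_g|+\max|\gamma^0_h|+\max|\alpha^0_{gh}|\le\rho$. All of $\|\zeta_g^0\|$, $\|\delta_h^0\|$ and $\sigma$ lie in $[1/K,K]$.

**Assumption 2** (Networks). We have $1\le n_{1i},n_{2j}\le K$, and $\|W_1^k\|,\|W_2^k\|\le K$ for all $k$.

**Assumption 3** (Distributions). The entries of all $w_t$ and $E_t/\sigma$ are independent $N(0,1)$ variables.

**Assumption 4** (Group Difference). For some $c_{\rm gap}\in(0,1]$ and all $g\ne g'$,
$$\|\theta_g^{r0}-\theta_{g'}^{r0}\|^2+\max_h|\alpha^0_{gh}-\alpha^0_{g'h}|^2\ge c_{\rm gap}.$$
The same holds for the column groups.

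**Assumption 5** (Group Proportion). Every true row or column group has at least $N/K$ members.

**Assumption 6** (Time Length). For a sufficiently large constant $C_0$,
$$C_0\log N\,\max(\log N,\,1/c_{\rm gap})\le T\le N^K.$$

Assumption 4 is the gap condition of Ren et al. (2022), and it covers (1.2). For undirected networks the power bound in Assumption 2 follows from the degree bound, because rescaling by square roots of the degrees turns $W_l$ into a symmetric contraction.

Define
$$D^2(\Theta)=N\sum_i\|\theta^r_{g_i}-\theta^{r0}_{g_i^0}\|^2+N\sum_j\|\theta^c_{h_j}-\theta^{c0}_{h_j^0}\|^2+N^{-1}\|A-A^0\|_F^2 .$$

**Proposition 1.** *Under Assumptions 1, 2 and 5, for all memberships and all $\theta\in\Xi$,*
$$\sum_{k=0}^1\|\Psi_k(\Theta)-\Psi_k(\Theta^0)\|_F^2\ge cD^2(\Theta).$$

Since $\Psi_k(\Theta^0)=\mathrm{cov}(m_t,w_{t-k})$, the margins identify the coefficients of every cell. Under Assumption 4 they therefore identify both partitions.

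### 4.2 Group Membership Estimation Consistency

**Theorem 1.** *Under Assumptions 1–6 there is a valid list, constructed from the margins, the covariates, the networks, $K$ and $\rho$. If Assumption 4 holds with the $\alpha$ terms deleted, then the moment list is valid.*

The general list is a random mixture of posterior thresholding rules, obtained by a minimax argument. The idea is that a second data set, with some covariates reflected, would allow us to cancel the large interference. No such data set is observed. However, a mirrored pair of data sets carries at most twice the information of one ordinary data set. We use this inequality to show that the posterior entropy of the labels decays geometrically until a short list remains.

**Theorem 2.** *Suppose Assumptions 1–6 hold and $\mathcal L$ is valid. With probability tending to one, $(\hat G,\hat H)=(G_0,H_0)$ and all estimated memberships are correct up to relabelling.*

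The next result gives the matching lower bound for every admissible pair of networks.

**Theorem 3.** *Suppose Assumptions 2–3 hold and*
$$G_0,H_0\ge2,\qquad \min(N_1/G_0,N_2/H_0)\ge2N/K,\qquad c_{\rm gap}\le\rho^2.\tag{4.1}$$
*Let $Tc_{\rm gap}\le c\log N$ with $c$ small enough, and let $N$ be large. Every procedure based on the margins, covariates and networks misses the row partition with probability at least $1/2$ at some parameter satisfying Assumptions 1, 4 and 5.*

Thus, for $C_0\log^2N\le T\le N^K$, the minimax squared gap has order $(\log N)/T$.

### 4.3 Asymptotic Normality and Optimal Rates

From now on the estimated labels are aligned with the true ones.

**Theorem 4.** *Under the conditions of Theorem 2,*
$$\|\hat\theta^r-\theta^{r0}\|+\|\hat\theta^c-\theta^{c0}\|=O_p\{(N_1N_2T)^{-1/2}\},\qquad \|\hat\alpha-\alpha^0\|=O_p\{(NT)^{-1/2}\}.$$
*For any deterministic unit vectors $\eta$, we have $\eta^\top(\hat\theta-\theta^0)/(\eta^\top\hat V\eta)^{1/2}\to_dN(0,1)$.*

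**Theorem 5.** *Fix $\epsilon>0$. For each pair of networks and true memberships, there is a set $\mathcal E$ of values of $(\lambda,\gamma,\alpha)$, of Lebesgue measure at most $\epsilon$, with the following property. Under the conditions of Theorem 2, uniformly over $(\lambda^0,\gamma^0,\alpha^0)\notin\mathcal E$,*
$$\|\hat\alpha-\alpha^0\|=O_p\{(N_1N_2T)^{-1/2}\},$$
*with a constant that depends on $\epsilon$.*

**Theorem 6.** *Suppose Assumptions 2–3 and (4.1) hold, and let $N$ be large. Even if the memberships are known, each of the following occurs with probability at least $1/4$ at some parameter satisfying Assumptions 1, 4 and 5.*

*(i) Any given estimator of $\alpha$ based on the margins, covariates and networks errs by at least $c(NT)^{-1/2}$.*

*(ii) Any given estimator of a coordinate of $\theta$, even one using the complete matrices, errs by at least $c(N_1N_2T)^{-1/2}$.*

Both rates in Theorem 4 are therefore minimax, and the exceptional set in Theorem 5 cannot be removed.

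## 5 Concluding Remarks

Under our assumptions, $N_1+N_2$ totals suffice to recover the structure governing $N_1N_2$ series. This property does not extend to three networks. In the three-way model, take no network effects, common covariate effects, balanced labels in $\{\pm1\}$, and self-momentum $\epsilon g_ih_jl_k$. The conditional means and covariances of the one-way totals involve the momentum tensor only through its entrywise powers, summed over at least one index. These sums vanish for odd powers and do not depend on the labels for even powers. With Gaussian noise, all balanced memberships therefore give the same law.

Three questions remain open. We do not know whether the requirement $T\gtrsim\log^2N$ is necessary when the gap is constant. We have no polynomial-time list for groups that differ only in self-momentum. Finally, dense networks, dependent covariates and vanishing covariate effects lie outside our analysis.

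## Appendix A: Preliminary Results

Put $\varrho=(3+\rho)/4$. Throughout, $N_1\asymp N_2\asymp N$. The constants $c,C$ never depend on $C_0$.

**Lemma 1.** *The following hold for all memberships. Parts (i)–(ii) hold on a fixed complex neighbourhood of $\Xi$, and parts (iii)–(iv) hold on $\Xi$.*

*(i) $\|\mathcal B^kY\|_{\max}\le\varrho^k\|Y\|_{\max}$, $\|\mathcal B^k\|\le K^2\varrho^k$ and $\|\Psi_k\|\le C\sqrt N\varrho^k$.*

*(ii) In each row of $\Psi_k$, the entries multiplying opposite-side covariates have norm at most $C\varrho^k$.*

*(iii) The vector $f$ and its first two derivatives have norm at most $C\sqrt N\|w\|$. The matrix $S$ and its first derivatives have norm at most $C$.*

*(iv) The vector $f$, its derivatives and the range of $S$ lie in a fixed subspace of dimension $(N-1)T$. On this subspace $SS^\top$ has eigenvalues in $[c,C]$.*

*Proof.* Let $\bar\lambda,\bar\gamma,\bar\alpha$ be the largest moduli of the three kinds of coefficient. Choose the neighbourhood so that their sum is at most $\varrho$. Entrywise, $|\mathcal B^kY|\le\bar{\mathcal B}^k|Y|$, where
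$$\bar{\mathcal B}Y=\bar\lambda W_1Y+\bar\gamma YW_2+\bar\alpha Y.$$
These three operators commute, so the multinomial expansion gives (i). Part (ii) follows from
$$\bar{\mathcal B}^k(\mathbf 1|v|^\top)=\mathbf 1|v|^\top\{(\bar\lambda+\bar\alpha)I+\bar\gamma W_2\}^k$$
and its analogue for columns. Part (iii) follows from (i) and Cauchy's estimates.

For (iv), write $S=(I_T\otimes\mathcal M)\mathcal T$, where $(\mathcal T^{-1}Y)_t=Y_t-\mathcal BY_{t-1}$. Both $\mathcal T$ and $\mathcal T^{-1}$ are bounded. The eigenvalues of $\mathcal M\mathcal M^\top$ are $0$ and $2$, once each, and otherwise $1$. ∎

**Proof of Proposition 1.** Let $\nu=W_2\Gamma\mathbf 1$. For a row $i$ and a neighbour $i'$, the coefficients of $x_{it}$, $x_{i'(t-1)}$ and $z_{j(t-1)}$ in $f_{it}$ are, respectively,

$$\sqrt{N_2}\,\zeta_{g_i},\qquad \frac{\sqrt{N_2}}{n_{1i}}\lambda_{g_i}\zeta_{g_{i'}},\qquad \frac{A_{ij}+\lambda_{g_i}+\nu_j}{\sqrt{N_2}}\,\delta_{h_j}.\tag{A.1}$$

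The column formulas are symmetric. Nonzero weights are at least $1/K$ and $\|W_l\|\le K$. Hence every row and column of $W_l$ has at most $K^4$ nonzero entries, and $\nu$ has bounded entries.

The first coefficient in (A.1) and its column analogue control the $\zeta$ and $\delta$ parts of $D^2$. For scalars $a,a^0$ and vectors $b,b^0$ with $\|b^0\|\ge1/K$,
$$|a-a^0|\le K\|ab-a^0b^0\|+K|a|\,\|b-b^0\|.$$
Applied to the second coefficient, this controls the $\lambda$ and $\gamma$ parts, since each $i'$ is used at most $K^4$ times. Applied to the third, it controls $N^{-1}$ times the sum of squared errors in $A_{ij}+\lambda_{g_i}+\nu_j$. Finally, $\|\nu-\nu^0\|\le K\|(\Gamma-\Gamma^0)\mathbf 1\|$, so the triangle inequality controls $N^{-1}\|A-A^0\|_F^2$. ∎

**Lemma 2.** *Let $e_t=\sum_{k<t}F_kw_{t-k}$ for deterministic matrices $F_k$. Conditionally on the first $\lfloor T/2\rfloor$ periods, and for large $T$,*
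$$\sum_t\|e_t\|^2\ge cT\sum_{k\le K}\|F_k\|_F^2$$
*with probability at least $1-e^{-cT}$.*

*Proof.* Divide the remaining periods into runs of length $K+1$. Given everything before a run, its last $e_t$ is Gaussian, with covariance of trace $\tau=\sum_{k\le K}\|F_k\|_F^2$. Any Gaussian vector satisfies $\mathbb E\|e\|^4\le3(\mathbb E\|e\|^2)^2$. By the Paley–Zygmund inequality, $\|e_t\|^2\ge\tau/2$ with conditional probability at least $1/12$. Apply Azuma's inequality to these indicators. ∎

**Lemma 3.** *Suppose (3.1) averages over $T'\ge C\log N$ periods. With probability at least $1-1/N$, all node estimates are within $C\sqrt{\log N/T'}$ of their targets. This remains true if the periods come from independent runs of the model and $N(0,I)$ noise is added to the margins.*

*Proof.* Each coordinate of an average in (3.1) is $U^\top U'/T'$, where $U,U'\in\mathbb R^{T'}$ are centred and jointly Gaussian. Their covariances are bounded by Lemma 1, and the mean of the average is given by (A.1). Apply the chi-square tail bound to the two terms of $4U^\top U'=\|U+U'\|^2-\|U-U'\|^2$, and take a union bound. The denominators in (3.1) stay away from zero by Assumption 1. ∎

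## Appendix B: A Reflection Lemma

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. In the next lemma, the part of the mean that is odd under the reflection may be arbitrarily large and may depend on all the labels.

**Lemma 4.** *Let $\ell=(\ell_1,\dots,\ell_N)$ have any distribution on $\prod_i\Lambda_i$, where $|\Lambda_i|\le K$. An observation is a pair $(w,X)$, where $w$ is independent of $\ell$. Given $(\ell,w)$, the vector $X\in(\mathbb R^r)^N$ is Gaussian with mean $\mu(\ell,w)$ and covariance at most $I/(100r)$.*

*Let $w\mapsto w'$ be an involution preserving the law of $w$. Suppose that for each $i$ there are points $\psi_i(l)$, $l\in\Lambda_i$, at mutual distances at least $10$, such that almost surely*
$$\big\|\tfrac12\{\mu_i(\ell,w)+\mu_i(\ell,w')\}-\psi_i(\ell_i)\big\|\le1 .$$
*Let $\mathcal F_n$ consist of $n$ observations, i.i.d. given $\ell$. Then $\mathsf H(\ell\mid\mathcal F_n)\le CNe^{-cn}$, where $c,C$ depend only on $K$.*

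*Proof.* Put $\mathsf H_n=\mathsf H(\ell\mid\mathcal F_n)$, $\mathsf I_t=\mathsf H_{t-1}-\mathsf H_t$ for $t\ge1$, and $\mathsf I_0=N$. Let $\beta=0.94$ and $\bar{\mathsf I}_n=\sum_{t=0}^n\beta^{n-t}\mathsf I_t$. We shall prove that $\mathsf H_n\le C(\mathsf I_{n+1}+\bar{\mathsf I}_n)$.

*Step 1: denoising.* Let $\hat\mu^t(w,X)$ be the posterior mean of $\mu(\ell,w)$ given $\mathcal F_{t-1}$ and one more observation $(w,X)$. We claim
$$\mathbb E\|\hat\mu^t-\mu\|^2\le\mathsf I_t.\tag{B.1}$$
Condition on $(\mathcal F_{t-1},w)$. Let $\ell^*$ be a posterior draw given $X$, and put $d=\mu(\ell^*,w)-\mu(\ell,w)$. Since $\ell$ and $\ell^*$ are exchangeable given $X$, we have $\mathbb E\|d\|^2=2\mathbb E\langle X-\mu,d\rangle$.

If $X$ and $\ell^*$ were independent given $\ell$, then $\exp(4\langle X-\mu,d\rangle-\|d\|^2)$ would have mean at most one. The Donsker–Varadhan inequality therefore gives
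$$\mathbb E\|d\|^2\le\mathsf I(X;\ell^*\mid\ell)\le\mathsf I(X;\ell^*)=\mathsf I(X;\ell).$$
Averaging and Jensen's inequality yield (B.1).

*Step 2: alarms.* For observation $t$, define
$$Z_{it}=1\{\|X_i-\hat\mu^t_i\|>2\},\qquad \pi_{it}=\mathbb E(Z_{it}\mid\ell,\mathcal F_{t-1}),$$
$$e_{it}=P(\|\hat\mu_i^t-\mu_i\|>1\mid\ell,\mathcal F_{t-1}).$$
By (B.1), $\sum_i\mathbb Ee_{it}\le\mathsf I_t$. The noise at node $i$ exceeds one in norm with probability at most $0.01$. Hence
$$\pi_{it}\le e_{it}+0.01,\qquad P(\|\hat\mu_i^t-\mu_i\|>3\mid\ell,\mathcal F_{t-1})\le\pi_{it}+0.01.$$

*Step 3: a mirrored pair.* Let $\mathcal G=(w,X,X')$ be independent of all observations given $\ell$. Here $X$ and $X'$ are conditionally independent responses at $w$ and $w'$. Each of $(w,X)$ and $(w',X')$ is distributed as an observation, so
$$\mathsf I(\ell;\mathcal G\mid\mathcal F_n)\le\mathsf I(\ell;X\mid w,\mathcal F_n)+\mathsf I(\ell;X'\mid w',\mathcal F_n)=2\mathsf I_{n+1}.\tag{B.2}$$

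We apply every denoiser to this single pair. Let $\tilde\ell_{it}$ be the label whose point $\psi_i(\cdot)$ is nearest to $\{\hat\mu_i^t(w,X)+\hat\mu^t_i(w',X')\}/2$. It is correct whenever both terms are within $3$ of their targets. Thus, for $1\le t\le n$,
$$P(\tilde\ell_{it}\ne\ell_i\mid\ell,\mathcal F_n)\le2\min(e_{it},\,\pi_{it}+0.01).\tag{B.3}$$
Set $B_{i0}=1$ and $B_{it}=1\{\pi_{it}>0.02\text{ or }\tilde\ell_{it}\ne\ell_i\}$. Since $\pi_{it}>0.02$ implies $e_{it}>0.01$, we obtain $\sum_i\mathbb EB_{it}\le102\,\mathsf I_t$.

*Step 4: weights for the labels.* For $0\le t\le n$, define
$$R_{it}=\sum_{s=t+1}^n(Z_{is}-0.1),\qquad \omega_{it}=\exp\Big(\min_{t\le s\le n}R_{is}\Big)\le1,$$
$$q_i(l)=\max\{\omega_{it}:t=0\text{ or }\tilde\ell_{it}=l\}.$$
These weights are functions of $(\mathcal F_n,\mathcal G)$. An old proposal keeps its weight only if later observations keep raising alarms.

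Given $(\ell,\mathcal G,\mathcal F_{s-1})$, the variable $Z_{is}$ is Bernoulli$(\pi_{is})$. Direct calculation shows that $e^{Z_{is}-0.1}$ has conditional mean at most $\beta$ if $\pi_{is}\le0.02$. Likewise, $e^{0.1-Z_{is}}$ has conditional mean at most $\beta$ if $\pi_{is}>0.24$.

Consider a wrong label $l$, and let $t$ be the last index with $B_{it}=1$. Every index contributing to $q_i(l)$ is at most $t$, so $q_i(l)\le e^{R_{it}}$. Therefore
$$q_i(l)\le\sum_{t=0}^nB_{it}\prod_{s=t+1}^n1\{\pi_{is}\le0.02\}e^{Z_{is}-0.1}.$$
Successive conditioning gives
$$\sum_i\mathbb E\sum_{l\ne\ell_i}q_i(l)\le C\bar{\mathsf I}_n.\tag{B.4}$$

For the true label, let $\tau_i$ be the last $t\in[n]$ with $\pi_{it}\le0.24$, or $0$ if there is none. Let $\mathcal D_i$ be the event that $\tau_i\ge1$ and $\tilde\ell_{i\tau_i}\ne\ell_i$. Because $\tau_i$ is a function of $(\ell,\mathcal F_n)$, (B.3) gives
$$P(\mathcal D_i\mid\ell,\mathcal F_n)\le1/2.$$
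Also, $\mathcal D_i$ implies $B_{in}=1$. Outside $\mathcal D_i$ we have $q_i(\ell_i)\ge\omega_{i\tau_i}$, and so
$$-\log q_i(\ell_i)\le\sum_{t=\tau_i}^{n-1}e^{-R_{it}}\le\sum_{t=0}^{n-1}\prod_{s=t+1}^n1\{\pi_{is}>0.24\}e^{0.1-Z_{is}}.$$
The $t$th product has mean at most $\beta^{n-t}\mathbb EB_{i,t+1}$. Hence
$$\sum_i\mathbb E\{-1_{\mathcal D_i^c}\log q_i(\ell_i)\}+\sum_iP(\mathcal D_i)\le C\bar{\mathsf I}_n.\tag{B.5}$$

*Step 5: the entropy recursion.* Let $p_i(l)=P(\ell_i=l\mid\ell_1,\dots,\ell_{i-1},\mathcal F_n)$ and $s_i=-\log p_i(\ell_i)$, so that $\sum_i\mathbb Es_i=\mathsf H_n$. Predict $\ell_i$ with probabilities proportional to $q_i+p_i/4$.

Use $\log(1+a/b)\le a+\log_+(1/b)$, where $a$ is the total weight of wrong labels and $b$ is the weight of the true label. Since $1-p_i(\ell_i)\le s_i$, the logarithmic loss is at most
$$\sum_{l\ne\ell_i}q_i(l)+\frac{s_i}4-1_{\mathcal D_i^c}\log q_i(\ell_i)+1_{\mathcal D_i}(s_i+\log4).$$
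As $s_i$ is a function of $(\ell,\mathcal F_n)$, we have $\mathbb E(1_{\mathcal D_i}s_i)\le\mathbb Es_i/2$. Gibbs' inequality and (B.4)–(B.5) now give
$$\mathsf H(\ell\mid\mathcal F_n,\mathcal G)\le\tfrac34\mathsf H_n+C\bar{\mathsf I}_n.$$
With (B.2), this yields $\mathsf H_n\le8\mathsf I_{n+1}+C\bar{\mathsf I}_n$, which also holds trivially for $n=0$.

Finally, put $\Phi_n=\mathsf H_n+\bar{\mathsf I}_n/2$. Then $\Phi_0\le CN$ and
$$\Phi_n-\Phi_{n+1}=\tfrac12\mathsf I_{n+1}+\tfrac12(1-\beta)\bar{\mathsf I}_n\ge c\Phi_n.\qquad∎$$

## Appendix C: Proof of Theorem 1

Put $\Delta^2=C_0(\log N)/T\le c_{\rm gap}$. For the moment list, Lemma 3 places all estimates within $\Delta/5$ of their targets. If the targets are $\Delta$-separated, single linkage recovers the groups. We now prove the general statement.

*Step 1: independent blocks.* Let $n_*=\lceil C_1\log N\rceil$, where $C_1$ is large and depends only on $K$, and let $b=\lfloor T/(8n_*)\rfloor$. Then
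$$cC_0\log N\le b\le T/\log N,\qquad b\Delta^2\ge cC_0.\tag{C.1}$$

Take an $(NT)^{-2}$-net within the set of $(\theta,\sigma)$ allowed by Assumptions 1 and 4 with gap $\Delta^2$. Over all group numbers it has at most $N^C$ points. Combine it with all memberships allowed by Assumption 5 to obtain a finite set $\mathcal P$, with $\log|\mathcal P|\le CN$. In this appendix $\Theta$ includes $\sigma$.

A *block* is a run of the model for $2b$ periods from a zero initial state. It records the covariates $w$ and, for $b<t\le2b$, the vector $y_t$ obtained by adding independent $N(0,I)$ noise to $m_t$. Sums over $t$ below run over this range.

Cut $2n_*$ stretches of length $2b$ from the first half of the data, and add such noise. Couple them with independent blocks at the nearest point of $\mathcal P$, using the same covariates and standardized errors. By Lemma 1, the recorded margins differ in expected norm by at most
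$$CN\sqrt T\{\varrho^b+(NT)^{-2}\}=o(1).$$
Because of the added noise, the total variation distance is also $o(1)$. We may therefore work with independent blocks and $\Theta\in\mathcal P$.

Give $\Theta$ any prior. Let $\mathcal F_n$ denote the first $n$ blocks, put $\mathsf H_n=\mathsf H(\Theta\mid\mathcal F_n)$, and take $n\ge n_*$. Steps 2–5 introduce side information that is used only to bound $\mathsf H_n$.

*Step 2: coarse classes.* Join row groups $g,g'$ when $\|\theta^r_g-\theta^r_{g'}\|\le\Delta/(4K)$, and do the same for columns. Let $\Lambda_i$ be the connected component containing the label of node $i$, and let $\Lambda=(\Lambda_i)$.

By Lemma 3 and (C.1), the estimates (3.1) from $\mathcal F_n$ have errors below $\Delta/(8K)$ with probability at least $1-1/N$. Given $\theta$, they then determine $\Lambda$. Fano's inequality gives $\mathsf H(\Lambda\mid\theta,\mathcal F_n)\le C$.

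Distinct row groups $g,g'$ in one component satisfy $\|\theta_g^r-\theta^r_{g'}\|\le\Delta/4$. Assumption 4 therefore implies
$$\max_h|\alpha_{gh}+\lambda_g-\alpha_{g'h}-\lambda_{g'}|\ge\Delta/2.\tag{C.2}$$

*Step 3: centres.* Call a labelling *accurate* if it is wrong at no more than $N/(4K^3)$ nodes. Its row groups $\tilde R_g$ and column groups $\tilde C_h$ then have at least $N/(2K)$ members. Let $a_t=U^\top w_t$ stack the vectors
$$|\tilde R_g|^{-1/2}\sum_{i\in\tilde R_g}x_{it}\qquad\text{and}\qquad|\tilde C_h|^{-1/2}\sum_{j\in\tilde C_h}z_{jt}.$$
The matrix $U$ has boundedly many orthonormal columns and entries $O(N^{-1/2})$. Let $\phi_{ik}^\top$ be row $i$ of $\Psi_kU$. The maximum-norm bound in Lemma 1(i) gives $\|\phi_{ik}\|\le C\varrho^k$.

A superscript $(i)$ selects the coordinates on the side opposite to node $i$. By (A.1), a row $i$ has $\phi_{i1}^{(i)}=\psi(g_i)$, where the *centre* $\psi(g)$ has $h$th block
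$$(N_2|\tilde C_h|)^{-1/2}\sum_{j\in\tilde C_h}(\alpha_{gh_j}+\lambda_g+\nu_j)\delta_{h_j}.$$
For distinct $g,g'$ in one component, take $h$ attaining the maximum in (C.2). Separating the correctly and incorrectly labelled members of $\tilde C_h$ gives
$$\|\psi(g)-\psi(g')\|\ge\frac{\Delta}{2}\Big\{\Big(\frac1K-\frac1{4K^3}\Big)\frac1K-\frac{K}{4K^3}\Big\}\ge\frac{\Delta}{4K^2}.\tag{C.3}$$
Column centres are defined and bounded symmetrically. *Rounded* centres are grid approximations with error at most $b^{-1/2}$.

*Step 4: a pilot labelling.* Let $\mathcal G$ consist of two further blocks with covariates $(x,z)$ and $(x,-z)$ and independent noises. As in (B.2),
$$\mathsf I(\Theta;\mathcal G\mid\mathcal F_n)\le2(\mathsf H_n-\mathsf H_{n+1}).$$
For a row $i$, let $d_{it}$ be half the difference of its two outputs. For a column, take half their sum. This removes the response to same-side covariates. By Lemma 1(ii), $d_{it}$ equals $\sum_k\chi_{ik}^\top w_{t-k}$, with $\|\chi_{ik}\|\le C\varrho^k$, plus independent noise of bounded covariance.

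Form $a_t$ from the true labelling, and consider
$$\sqrt{\pi/2}\;b^{-1}\sum_td_{it}\,\mathrm{sgn}(a^{(i)}_{t-1}),$$
with signs taken coordinatewise. Its mean is the centre of node $i$. For each fixed lag $k$, the centred summands are uncorrelated over $t$. Summing standard deviations over lags shows that the mean squared error is at most $C/b$.

The pilot assigns to node $i$ the label in $\Lambda_i$ with the nearest rounded centre. By (C.3) and Chebyshev's inequality, each node is mislabelled with probability at most $C/(b\Delta^2)$. By (C.1) and Markov's inequality, the pilot is accurate with probability at least $1/2$, for every $\Theta$.

Let $\mathcal A$ record the following:

- the group numbers and $(\theta,\sigma)$;
- the signs and rounded centres just used;
- whether the pilot is accurate;
- if it is, the rounded centres for the pilot labelling.

Then $\mathcal A$ takes at most $e^{Cb}$ values, and $\mathcal K=(\mathcal G,\mathcal A,\Lambda)$ determines the pilot.

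*Step 5: applying Lemma 4.* Condition on a value of $\mathcal K$ with an accurate pilot. Only the labels remain unknown, and the blocks are still i.i.d. given the labels.

Form $U$ and $a_t$ from the pilot. The reflection $w_t'=w_t-2Ua_t$ preserves the law of $w$ and negates $a_t$. From each block compute
$$X_i=b^{-1}\sum_ty_{it}a_{t-1}^{(i)},\qquad \Sigma_k=b^{-1}\sum_ta_{t-1}a_{t-k}^\top,$$
where $a_s=0$ for $s\le0$. The conditional mean $\mu$ of $X$ satisfies
$$\tfrac12\{\mu_i(\Theta,w)+\mu_i(\Theta,w')\}=\Big(\sum_k\Sigma_k\phi_{ik}\Big)^{(i)}.\tag{C.4}$$

Call a block *regular* if $\sum_k\varrho^k\|\Sigma_k-1_{\{k=1\}}I\|\le C/\sqrt b$. For a suitable $C$, this has probability at least $1/2$ by Markov's inequality. Regularity depends only on $w$ and is invariant under the reflection. On a regular block, (C.4) is within $C/\sqrt b$ of the rounded centre. Moreover $\|\Sigma_1\|\le2$, so the conditional covariance of $X$ is at most $(C/b)I$.

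Multiply $X$ and the rounded centres by $50K^2/\Delta$, padding with zeros to a common dimension. By (C.1) and (C.3), the regular blocks satisfy Lemma 4 when $C_0$ is large. Their number is binomial and independent of the labels. Thus the conditional entropy of $\Theta$, given $\mathcal F_n$ and this value of $\mathcal K$, is at most $CNe^{-cn}\le1$.

*Step 6: removing the side information.* Given $(\Theta,\mathcal F_n)$, the pilot is inaccurate with probability at most $1/2$. This event is determined by $\mathcal K$. By Gibbs' inequality, its contribution to $\mathsf H(\Theta\mid\mathcal K,\mathcal F_n)$ is at most
$$\mathbb E\{-1_{\rm inaccurate}\log P(\Theta\mid\mathcal F_n)\}\le\mathsf H_n/2.$$
The chain rule now gives
$$\begin{aligned}\mathsf H_n&\le\mathsf I(\Theta;\mathcal G\mid\mathcal F_n)+\mathsf H(\mathcal A)+\mathsf H(\Lambda\mid\theta,\mathcal F_n)+\mathsf H(\Theta\mid\mathcal K,\mathcal F_n)\\&\le2(\mathsf H_n-\mathsf H_{n+1})+Cb+\mathsf H_n/2 .\end{aligned}$$
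Hence $\mathsf H_{n+1}\le\frac34\mathsf H_n+Cb$ for $n\ge n_*$. Since $\mathsf H_{n_*}\le CN$, we get $\mathsf H_{2n_*}\le Cb$.

*Step 7: the list.* List the memberships of all $\Theta$ with posterior probability at least $\exp(-T/\sqrt{\log N})$ given $\mathcal F_{2n_*}$. This list has the required size. By Markov's inequality and (C.1), it misses the truth with prior-averaged probability at most $C/\sqrt{\log N}$.

This holds for every prior on the finite set $\mathcal P$. The vectors of miss probabilities of randomized list rules form a convex set. By the separating hyperplane theorem, one randomized rule has miss probability at most $2C/\sqrt{\log N}$ at every point of $\mathcal P$. Step 1 transfers this rule to the actual data. ∎

## Appendix D: Proofs of Theorems 2, 4 and 5

We work on the event $\|w\|+\|\xi\|\le C\sqrt{NT}$, whose probability tends to one.

**Proof of Theorem 2.** Write $\Delta f=f(\Theta)-f(\Theta^0)$. Take $(NT)^{-2}$-nets of the sets $\Xi$, with at most $N^C$ points in total. By Lemma 1, moving $\theta$ to the net changes each of $f$, $\xi^\top f$ and $\sqrt TD$ by $o(1)$.

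The list is independent of the second-half covariates, and $N^C|\mathcal L|=e^{o(T)}$. Lemma 2, Proposition 1 and a union bound give, with probability tending to one,
$$\|\Delta f\|^2\ge cTD^2(\Theta)-1$$
for all listed memberships and all $\theta\in\Xi$.

Now fix a deterministic collection of $M$ memberships. Given $w$, the vector $\xi$ is Gaussian with bounded covariance. Outside an event of probability at most $N^{-2}$,
$$2\xi^\top\Delta f\le\tfrac12\|\Delta f\|^2+C\log(MN)$$
throughout the collection and $\Xi$. For its listed members, therefore,
$$Q(\Theta)-Q(\Theta^0)\ge cTD^2(\Theta)-C\log(MN).\tag{D.1}$$

We use (D.1) first for the collection of all memberships, where $\log M\le CN$. We also use it for each $s=0,\dots,N$, with the memberships that have correct group numbers and $s$ errors after the best relabelling. There $\log M\le C(s+1)\log N$.

To bound $D^2$ from below, give row $i$ the profile $(\theta^r_{g_i},N^{-1/2}A_{i\cdot})$. True profiles of different groups have squared distance at least $c_{\rm gap}/K$. Call a row *bad* if its fitted and true profiles have squared distance at least $c_{\rm gap}/(4K)$. There are at most $4KD^2/c_{\rm gap}$ bad rows. Two rows that are not bad and lie in different true groups have different fitted labels. The same holds for columns.

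If $G<G_0$ or $H<H_0$, some true group is entirely bad, so $D^2\ge cNc_{\rm gap}$. If the group numbers are correct, then either a group is entirely bad, or all nodes that are not bad are correct under one relabelling. In both cases $D^2\ge cs\,c_{\rm gap}$.

Compare a candidate with $\Theta^0$, which is feasible with probability tending to one.

- An under-specified candidate increases $Q$ by at least $cN\log N$, which exceeds any saving in the penalty.
- Any other candidate with wrong group numbers decreases $Q$ by at most $CN$. It increases the penalty by at least $N\sqrt{\log N}$.
- A candidate with correct group numbers and $s\ge1$ increases $Q$ by at least $(cC_0-C)s\log N>0$.

This proves the theorem. The case $s=0$ of (D.1) also gives
$$NT\|\hat\theta-\theta^0\|^2\le C\log N,\qquad |Q(\hat\Theta)-\|\xi\|^2|\le C\log N.\qquad∎\tag{D.2}$$

**Proof of Theorem 4.** By Theorem 2 we may fix the true memberships. Let $F=\partial f/\partial\theta$ at $\theta^0$, and let $J=F^\top F$. Split a unit vector $\eta$ into its $\alpha$ part $\eta_\alpha$ and the remainder $\eta_-$. Apply Proposition 1 at $\theta^0+s\eta$ and let $s\to0$. This gives
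$$\sum_{k\le1}\|\partial_\eta\Psi_k\|_F^2\ge c(N^2\|\eta_-\|^2+N\|\eta_\alpha\|^2).\tag{D.3}$$
Apply Lemma 2 on an $(NT)^{-2}$-net of unit vectors, and use $\|F\|\le CN\sqrt T$. With probability tending to one,
$$J\succeq cT\,\mathrm{diag}(N^2I,\,NI).\tag{D.4}$$

Put $e=\hat\theta-\theta^0$, and let $\bar F$ be the average derivative along the segment from $\theta^0$ to $\hat\theta$. By (D.2), $\hat\theta$ is interior to $\Xi$, so $\hat F^\top\bar Fe=\hat F^\top\xi$. Lemma 1(iii), (D.2) and (D.4) give
$$\|(\hat F-F)J^{-1/2}\|+\|(\bar F-F)J^{-1/2}\|\le C\sqrt N\|e\|=o_p(1).$$

The polynomial $\theta\mapsto\xi^\top f(\theta)$ has second absolute moment at most $CN^2T$ on a complex neighbourhood of $\Xi$. By Cauchy's integral formula on finitely many polydiscs, its Hessian is $O_p(N\sqrt T)$ uniformly on $\Xi$. Hence
$$J^{-1/2}(\hat F-F)^\top\xi=O_p(\sqrt N\|e\|)=o_p(1).$$
With $O=FJ^{-1/2}$, which has orthonormal columns, we conclude that
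$$J^{1/2}e=O^\top\xi+o_p(1).\tag{D.5}$$
Given $w$, the vector $O^\top\xi$ is centred Gaussian with covariance $\sigma^2O^\top SS^\top O$. Its eigenvalues lie in $[c,C]$ by Lemma 1(iv). The rates follow from (D.4).

Finally, $\|\hat S-S\|=o_p(1)$, the matrix $S$ has $NT$ rows, and $\|S\|_F^2\asymp NT$. Also, $\|\xi\|^2$ has mean $\sigma^2\|S\|_F^2$ and variance $O(NT)$. With (D.2), these facts give $Q(\hat\Theta)/\|\hat S\|_F^2-\sigma^2\to_p0$. Therefore
$$J^{1/2}\hat VJ^{1/2}=\sigma^2O^\top SS^\top O+o_p(1).$$
Project (D.5) on the unit vector proportional to $J^{-1/2}\eta$, which depends only on $w$. This gives the normal limit. ∎

**Proof of Theorem 5.** The coefficient of $x_{i(t-k)}$ in $f_{it}$ is $\sqrt{N_2}\kappa_{ik}\zeta_{g_i}$, where
$$\kappa_{ik}=N_2^{-1}\mathbf e_i^\top\mathcal B^k(\mathbf e_i\mathbf 1^\top)\mathbf 1$$
and $\mathbf e_i$ is a coordinate vector. Let $P_{gk}$ be the average of $\kappa_{ik}$ over row group $g$, for $1\le k\le H_0$. These are polynomials in $(\lambda,\gamma,\alpha)$ of bounded degree. Their coefficients are bounded, by Lemma 1(i) and Cauchy's estimates.

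Let $\Pi=\det(\partial P/\partial\alpha)$. At $\lambda=\gamma=0$ we have $P_{gk}=\sum_h\pi_h\alpha_{gh}^k$, where $\pi_h\ge1/K$ are the column group proportions. There
$$\Pi=\pm\prod_g\Big\{H_0!\prod_h\pi_h\prod_{h<h'}(\alpha_{gh'}-\alpha_{gh})\Big\}.$$
So $\Pi$ lies in a fixed compact family of nonzero polynomials.

There is consequently $c_\epsilon>0$ such that $\mathcal E=\{|\Pi|<c_\epsilon\}$ has measure at most $\epsilon$ in the parameter region, for every member of this family. Otherwise a convergent subsequence would yield a nonzero polynomial vanishing on a set of positive measure.

Put $\tau^2=\sum_{k\le K}\|\partial_\eta\Psi_k\|_F^2$. By (D.3), $N\|\eta_-\|\le C\tau$. Differentiating $\sqrt{N_2}\kappa_{ik}\zeta_{g_i}$ and averaging over a group then gives $N|\partial_\eta P_{gk}|\le C\tau$. Outside $\mathcal E$, the matrix $\partial P/\partial\alpha$ has inverse of norm at most $C/c_\epsilon$. Hence $N\|\eta_\alpha\|\le C\tau/c_\epsilon$.

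The argument for (D.4) now gives $J\succeq c'_\epsilon N^2TI$ with probability tending to one, and (D.5) finishes the proof. ∎

## Appendix E: Proofs of Theorems 3 and 6

Take $\lambda=\gamma=0$ and $\sigma=1$, so that the networks play no role. Consider two models with the same node-level covariate effects and momentum matrices $A,A'$. Let $\Delta_k=A^{\circ k}-A'^{\circ k}$ be the difference of entrywise powers.

Given $w$, both laws of $m$ are Gaussian on the subspace of Lemma 1(iv), with covariance eigenvalues in $[c,C]$. The Kullback–Leibler divergence between the joint laws of $(w,m)$ is thus at most $C(\mathbb E\|f-f'\|^2+\|S-S'\|_F^2)$. Since $\mathcal B^kY=A^{\circ k}\circ Y$, this gives
$$\mathrm{KL}\le\frac{CT}{N}\sum_{k\ge1}\big(\|\Delta_k\|_F^2+\|\Delta_k\mathbf 1\|^2+\|\Delta_k^\top\mathbf 1\|^2\big).\tag{E.1}$$

Choose group sizes that differ by at most one on each side. Let $(s_1,s_2,s_3,\dots)=(1,-1,0,\dots)$, $\alpha_{gh}=\epsilon s_gs_h$ and $\delta_h=h\mathbf e_1$.

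In both comparisons below, $\Delta_k=0$ for even $k$ and $\Delta_k=\pm2\epsilon^kab^\top$ for odd $k$. Here $b=(s_{h_j})_j$ and $|\mathbf 1^\top a|,|\mathbf 1^\top b|\le1$. Then (E.1) becomes
$$\mathrm{KL}\le CT\epsilon^2\|a\|^2.$$

**Proof of Theorem 3.** Take $\zeta_g=\max(g,2)\mathbf e_1$ and $\epsilon=\sqrt{c_{\rm gap}}/2$. Move one row $i$ from group 1 to group 2, so that $a=\mathbf e_i$. This produces at least $N/K$ distinct admissible partitions. Each has divergence at most $CTc_{\rm gap}$ from the original model. Fano's inequality gives the result. ∎

**Proof of Theorem 6.** Take $\zeta_g=g\mathbf e_1$, so that Assumption 4 holds for every $\epsilon$. For (i), compare $\epsilon$ with $-\epsilon$. Then $a=(s_{g_i})_i$ and $\mathrm{KL}\le CNT\epsilon^2$. Apply Le Cam's two-point inequality with $\epsilon=c(NT)^{-1/2}$.

For (ii), start from $\epsilon=0$ and change the chosen coordinate by a small $s$. By the chain rule, the complete-data divergence is $s^2/2$ times the expected sum of squares of the corresponding regressor. Since $\mathbb E\|Y_t\|_F^2\le CN^2$, this is at most $CN^2Ts^2$. Take $s=c(N_1N_2T)^{-1/2}$ and apply Le Cam's inequality again. ∎
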